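\documentclass[10pt]{article}
\usepackage[noadjust]{cite}
\usepackage{tikz}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[pdfpagemode=UseNone,pdfstartview=FitH]{hyperref}

\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\mm}{\underline{m}}
\newcommand*{\dd}{\,\mathrm{d}}

\title{Optimal conformal e-prediction under observed confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This note improves Vovk and Wang's e-predictor for the outcome of an intervention.
  The new e-predictor has the same finite-sample validity
  and dominates theirs on every sample.
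  Its logarithmic regret has the best possible leading constant
  at every positive data-generating distribution.
  A modification keeps this constant
  and stays valid when treatments depend on past outcomes,
  and a related construction covers all identifiable causal effects on finite domains.
\end{abstract}

\section{Introduction}

An intervention changes the distribution of the label to be predicted,
so that this label is no longer exchangeable with the observed ones.
Vovk and Wang \cite{VW1} showed that conformal e-prediction \cite{Vovk}
can nevertheless be adapted to the causal graph in Figure~\ref{fig:XYZ}.
They estimate the probability $p$ that $Y=y$ after the intervention $X:=x$
by a regularized back-door formula $F$,
and their main result is the inequality $\E(p/F)\le1$.
Any estimate with this property yields e-prediction regions,
and the smaller the estimate, the smaller the regions.
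They point out that $F$ pays for regularization once for each value of the confounder,
and they ask how much regularization is really needed.
They also leave open the case where treatments depend on earlier outcomes.

\begin{figure}
  \centering
  \begin{tikzpicture}
    \node (X) at (0,0) {$X$};
    \node (Y) at (3,0) {$Y$};
    \node (Z) at (1.5,1) {$Z$};
    \draw[->] (Z) -- (X);
    \draw[->] (Z) -- (Y);
    \draw[->] (X) -- (Y);
  \end{tikzpicture}
  \caption{Treatment $X$, label $Y$, and observed confounder $Z$}
  \label{fig:XYZ}
\end{figure}

This note addresses both questions.
In Sect.~\ref{sec:IID} we construct, from $N$ observations, an estimate $G$ such that
\[
  \E\frac{p}{G}\le1
  \quad\text{and}\quad
  G\le F-\frac{K-1}{N+1},
\]
where $K$ is the number of values of $Z$;
the slack in the first inequality is exponentially small in $N$.
In Sect.~\ref{sec:optimal} we show that $G$ is asymptotically optimal among all valid estimates,
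and that merely lowering the regularization constant in $F$ destroys validity.
Sect.~\ref{sec:game} allows arbitrary strategies for choosing $X$,
and Sect.~\ref{sec:general} treats other causal graphs.

The closest later work is \cite{VW2},
which derives confidence intervals for $p$ under outcome-dependent treatments
and converts them into prediction sets of the traditional kind.
Its margins are of order at least $K/\sqrt{N}$,
whereas the corrections in this note are of order $1/N$.
Weighted conformal prediction \cite{TBCR,LC} and its e-version \cite{ML}
obtain exact validity from the true weights,
which in our problem would require knowing the mechanism generating $X$.
Qiao et al.\ \cite{Qiao} allow adaptive treatments,
but their guarantees concern long-run coverage.

We write $[N]$ for $\{1,\dots,N\}$ and $a^+$ for $\max(a,0)$.

\section{The IID setting}
\label{sec:IID}

The variables $X,Y,Z$ take values in finite sets $\mathbf{X},\mathbf{Y},\mathbf{Z}$,
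where $|\mathbf{X}|\ge2$, $|\mathbf{Y}|\ge2$, and $K:=|\mathbf{Z}|$.
The observations $(X_i,Y_i,Z_i)$, $i\in[N]$, are IID with a positive distribution $P$.
Fix $x\in\mathbf{X}$ and $y\in\mathbf{Y}$, and set
\[
  \pi_z:=P(Z=z),\quad
  \rho_z:=P(X=x\mid Z=z),\quad
  \theta_z:=P(Y=y\mid X=x,Z=z).
\]
By the back-door formula \cite[Theorem 3.3.2]{Pearl},
the label $y$ has probability $p:=\sum_z\pi_z\theta_z$ after the intervention $X:=x$.
We add a subscript $y$ to $p$, and to other quantities, only when $y$ varies.

Let $n_z$ be the number of observations with $Z_i=z$,
let $m_z$ be the number of these with $X_i=x$,
and let $k_z$ be the number of the latter with $Y_i=y$.
Put $\mm:=\min_z m_z$.
The estimate of \cite{VW1} is $F:=F^{(1)}$, where
\[
  F^{(c)}:=\sum_{z\in\mathbf{Z}}\frac{n_z+c}{N+c}\cdot\frac{k_z+c}{m_z+c},
  \quad c>0.
\]

Our estimate is defined by an urn experiment that imitates the intervention.
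A main urn contains $N$ tickets, $n_z$ of which are marked $z$.
For each $z$, a separate urn contains the $m_z$ labels
of the observations with $(X_i,Z_i)=(x,z)$.
In each round we draw a ticket from the main urn
and then a label from the urn named on the ticket, both without replacement.
Let $T\in[N+1]$ be the first round in which we either draw the label $y$
or find the required urn empty.
Define
\begin{equation}\label{eq:G}
  G:=1/\E^*T,
\end{equation}
where the asterisk indicates averaging over auxiliary randomness with the sample held fixed.
Thus $G$ is a deterministic function of the counts.
It can be computed in polynomial time:
we will see in Appendix~\ref{app:proofs} that
\begin{equation}\label{eq:integral}
  \frac1G=(N+1)\int_0^1\prod_{z\in\mathbf{Z}}S_z(t)\dd t,
  \quad
  S_z(t):=\sum_{j=0}^{m_z-k_z}
  \frac{\binom{m_z-j}{k_z}}{\binom{m_z}{k_z}}
  \binom{n_z}{j}t^j(1-t)^{n_z-j}.
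\end{equation}

\begin{theorem}\label{thm:main}
  The estimate $G$ has the following properties.
  \begin{enumerate}
  \item[(a)]
    With $\mu:=\min_z\pi_z\rho_z$,
    \[
      1-e^{-p\mu N/2}-Ne^{-\mu N/8}\le\E\frac{p}{G}\le1.
    \]
  \item[(b)]
    For every sample,
    \[
      G\le F-\frac{K-1}{N+1}.
    \]
  \item[(c)]
    Suppose $\mm\ge1$, and set $\hat p:=\sum_z\frac{n_z}{N}\frac{k_z}{m_z}$
    and $w:=\max_z n_z/m_z$.
    Then
    \[
      \frac{N\hat p+1}{N+1}\le G\le\frac{N\hat p+6wK^{1/(\mm+1)}}{N+1}.
    \]
    If all $k_z$ are positive, $6wK^{1/(\mm+1)}$ can be replaced by $w$.
  \end{enumerate}
\end{theorem}

All proofs omitted from the main text are in Appendix~\ref{app:proofs}.
Parts (a) and (b) strengthen \cite[Lemma~1]{VW1}.
The term $(K-1)/(N+1)$ is exactly the slack
found in \cite[Sect.~A.3]{VW1} for the case where $X=x$ always,
and so this slack can be removed in general.

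Often $G$ gains much more.
Suppose that $K\ge2$ and that $m_z=\lceil\ln K\rceil$, $n_z=2m_z$, and $k_z=0$ for all $z$:
half of the patients in each stratum have been treated,
and none of the treated has suffered the outcome $y$.
Then $1/F\le\ln N+2$, whereas $1/G\ge(N+1)/33$ by part (c).

Let $Y_{N+1}$ be the label after the intervention;
it is independent of the sample, and $\P(Y_{N+1}=y)=p_y$.

\begin{corollary}\label{cor:main}
  Let $Q=(Q_y)$ be a probability vector on $\mathbf{Y}$.
  Then $Q_{Y_{N+1}}/G_{Y_{N+1}}$ is an e-variable.
  The regions $\Gamma^\alpha:=\{y:Q_y/G_y<\alpha\}$ satisfy
  \[
    \int_0^\infty\P(Y_{N+1}\notin\Gamma^\alpha)\dd\alpha\le1
  \]
  and are always contained in the regions $\{y:Q_y/F_y<\alpha\}$ of \cite{VW1}.
\end{corollary}

\begin{proof}
  As in \cite[Corollary~2]{VW1}, independence gives
  $\E(Q_{Y_{N+1}}/G_{Y_{N+1}})=\sum_yQ_y\E(p_y/G_y)\le1$.
  The integral equals this expectation,
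  and the inclusion follows from $G_y\le F_y$.
\end{proof}

\begin{remark}
  The definition \eqref{eq:G} combines familiar devices.
  Queues of logged outcomes are replayed in offline policy evaluation \cite{Mandel},
  averaged waiting times estimate reciprocal probabilities in \cite{DR},
  and Rao--Blackwellization of e-variables is studied in \cite{RB}.
  The proof of part (b) sharpens, for our lifetimes,
  a classical bound on the mean life of a series system \cite{MP}.
\end{remark}

\section{Optimality}
\label{sec:optimal}

Call a positive function $H$ of the sample a \emph{valid estimate}
if $\E(p/H)\le1$ under every positive $P$.
Its \emph{regret} at $P$ is
\[
  R(H):=\E\ln(H/p).
\]
The usual measure of the power of an e-variable
is its expected logarithm under the alternative \cite{RW}.
When $Y_{N+1}$ is drawn from $Q$,
the power of $Q_y/H_y$ falls short of that of the oracle $Q_y/p_y$
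by exactly $\sum_yQ_yR_y(H_y)$.

Set $d_z:=\theta_z+(1-\theta_z)/\rho_z$ and
\begin{equation}\label{eq:UV}
  V:=\frac1p\sum_z\frac{\pi_z\theta_z}{p}\,d_z-1,
  \qquad
  U:=\frac1p\sum_zd_z-1.
\end{equation}
The number $p^2V>0$ is the well-known efficient variance for estimating $p$ (cf.\ \cite{Hahn}).

\begin{theorem}\label{thm:optimal}
  At every positive $P$, as $N\to\infty$,
  \begin{align}
    \inf_{H\text{ valid}}R(H)&\ge\frac{V}{2N}-O(N^{-2}),\label{eq:lower}\\
    R(G)&=\frac{V}{2N}+O(N^{-3/2}),\label{eq:RG}\\
    R(F)&=\frac{2U-V}{2N}+O(N^{-3/2}).\label{eq:RF}
  \end{align}
  Moreover, for each $c>0$,
  \begin{equation}\label{eq:c}
    \E\frac{p}{F^{(c)}}=1+\frac{V-cU}{N}+O(N^{-3/2}).
  \end{equation}
\end{theorem}

The infimum in \eqref{eq:lower} is taken after $P$ has been fixed.
Therefore even a valid estimate tailored to the true distribution
cannot improve on the leading term for $G$.
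The difference between $V$ and $U$ is that between a weighted average of the $d_z$ and their sum.
In particular, $F$ is suboptimal at every $P$ when $K\ge2$.
If all $d_z$ are equal, then $U\ge KV$,
and the regret of $F$ is asymptotically at least $2K-1$ times that of $G$.

Simulations reported in \cite[Sect.~4]{VW1} suggested
that $F^{(c)}$ might be valid for some $c<1$.
This is not so.

\begin{corollary}\label{cor:c}
  For every $K$ and every $c\in(0,1)$ there is a positive $P$
  such that $\E(p/F^{(c)})>1$ for all sufficiently large $N$.
\end{corollary}

\begin{proof}
  Choose the $\pi_z$ and $\theta_z$ so that $\pi_{z_0}\theta_{z_0}/p>c$ for some $z_0$.
  As $\rho_{z_0}\to0$ with the other parameters fixed, $V/U\to\pi_{z_0}\theta_{z_0}/p$.
  Hence $V>cU$ for a small $\rho_{z_0}$, and \eqref{eq:c} applies.
\end{proof}

For a given $P$, the critical value of $c$ in \eqref{eq:c} is $V/U$.
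It is at most $1/K$ when the $d_z$ are equal, which may explain the simulations.

One could also try e-predictors that are not built from valid estimates of the individual $p_y$.
In general, an \emph{e-predictor} is a family $(E_y)$ of nonnegative functions of the sample
such that $\E\sum_yp_yE_y\le1$ under every positive $P$.
Its shortfall in power is
\[
  \Lambda_P(E):=\sum_{y:Q_y>0}Q_y\,\E\ln\frac{Q_y}{p_yE_y}.
\]
For $E_y=Q_y/G_y$, \eqref{eq:RG} gives $N\Lambda_P(E)\to\frac12\sum_yQ_yV_y(P)$.
No e-predictor does better throughout a neighbourhood of $P$.

\begin{proposition}\label{prop:minimax}
  For every sequence of e-predictors $E^N$, every positive $P$,
  and every neighbourhood $\mathcal{P}$ of $P$ consisting of positive distributions,
  \[
    \liminf_{N\to\infty}\sup_{P'\in\mathcal{P}}N\Lambda_{P'}(E^N)
    \ge\frac12\sum_yQ_yV_y(P).
  \]
\end{proposition}

\section{Arbitrary strategies for $X$}
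\label{sec:game}

Now let the observations be generated sequentially.
At step $i$, the confounder $Z_i$ is drawn from $(\pi_z)$ independently of the past.
Then a possibly randomized strategy, unknown to us, chooses $X_i$.
Finally, $Y_i$ is drawn from a fixed conditional distribution given $(X_i,Z_i)$.
In the terminology of \cite{VW1},
under the \emph{$Y$-oblivious interpretation}
the strategy sees $Z_i$ and all earlier treatments and confounders,
and under the \emph{strong interpretation} it also sees the earlier labels.

Neither $F$ nor $G$ is valid under the strong interpretation.
Indeed, take $K=1$ (so that $G=F$), $N=2$, and $p=7/8$.
Let $X_1=x$, and let $X_2=x$ if and only if $Y_1=y$.
Then
\[
  \E\frac pF
  =\frac78\left(\frac18\cdot2+\frac{7}{64}\cdot\frac32+\frac{49}{64}\right)
  =\frac{1057}{1024}>1.
\]

The remedy is to prevent the labels in the urns from influencing the sizes of the urns.
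Fix $L\in\{0,\dots,N\}$,
and use the first $L$ observations in any way to choose numbers $\epsilon_z\in[0,1]$.
Let $n'_z$ be the number of $i>L$ with $Z_i=z$,
and define the \emph{quota} $m'_z:=\lfloor\epsilon_zn'_z\rfloor$.
The main urn now holds $n'_z$ tickets marked $z$ for each $z$.
Urn $z$ holds the labels of the first $m'_z$ observations with $i>L$ and $(X_i,Z_i)=(x,z)$;
if there are too few of them, we fill the quota with copies of $y$.
Let $\tilde G$ be the estimate \eqref{eq:G} for these urns.

\begin{theorem}\label{thm:game}
  Under the $Y$-oblivious interpretation, $\E(p/G)\le1$.
  Under the strong interpretation, $\E(p/\tilde G)\le1$ for every $N$ and every strategy.
  Moreover,
  \[
    R(\tilde G)=\frac{V+o(1)}{2N},
  \]
  with $V$ given by \eqref{eq:UV}, in each of the following cases.
  \begin{enumerate}
  \item[(i)]
    The observations are IID from a positive $P$,
    and we use $L:=\lfloor N^{2/3}\rfloor$ and $\epsilon_z:=(\hat\rho_z-N^{-1/4})^+$.
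    Here $\hat\rho_z$ is the frequency of $X_i=x$
    among the $i\le L$ with $Z_i=z$ (zero if there are none).
  \item[(ii)]
    We are given numbers $\rho_z\in(0,1)$
    and use $L:=0$ and $\epsilon_z:=(\rho_z-N^{-1/4})^+$.
    The strategy is arbitrary, except that it chooses $x$
    with probability at least $\rho_z$ given the past and $Z_i=z$.
  \end{enumerate}
\end{theorem}

Consequently, the validity statements of Corollary~\ref{cor:main}
hold for $\tilde G$ under the strong interpretation.
By case (i) and \eqref{eq:lower},
protection against all strategies costs nothing, to first order, on IID data.
In case (ii) the constant is optimal in the worst case over the permitted strategies,
since they include the IID one with probabilities $\rho_z$.

\begin{remark}
  The estimates in \cite{VW2} also use only an initial segment of the labels in each stratum,
  but its length is a power of $2$ chosen with hindsight.
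  The iterated logarithm lower bound of \cite[Theorem~6]{VW2} does not conflict with our result.
  It concerns accuracy on all data sequences,
  while $\tilde G$ may be conservative when a quota is missed.
\end{remark}

\section{Other causal graphs}
\label{sec:general}

Return to IID observations, now with a positive distribution $P$ on an arbitrary finite set $\Omega$,
the joint domain of the observed variables of a causal graph.
Whenever the effect of $X$ on $Y$ is identifiable,
the complete identification algorithm \cite{SP} represents $p_y$
by an expression $f_y(P)$ built from the numbers $P(\omega)$, $\omega\in\Omega$,
by addition, multiplication, and division.
Examples are the front-door formula and the ratio formula for the napkin graph;
the latter is mentioned as a difficult case in \cite[Remark~5]{VW2}.
(The introduction to \cite{VW2} credits \cite{VW1} with the front-door case as well;
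our comparisons are with the March 2026 version of \cite{VW1}.)

Fix any such expressions and set $p_y(P):=f_y(P)/\sum_{y'}f_{y'}(P)$ for all positive $P$.
The normalization has no effect when $P$ comes from the causal model.
For a fixed $y$, let $\phi(\omega)$ be the derivative of $p$ at $P$
in the direction $\delta_\omega-P$, and set $V:=\E\phi^2/p^2$.
For the back-door formula this agrees with \eqref{eq:UV}.

\begin{theorem}\label{thm:general}
  In this setting \eqref{eq:lower} remains true.
  There is a valid estimate $H$ such that, at every positive $P$,
  the slack $1-\E(p/H)$ is exponentially small in $N$
  and $R(H)=V/(2N)+O(N^{-3/2})$.
\end{theorem}

Validity here is required under all positive $P$ on $\Omega$.
If the graph constrains $P$, exploiting the constraints may give a smaller regret.

\section{Conclusion}

We have seen that a single expected waiting time
can replace the $K$ separately regularized terms of \cite{VW1},
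and that the resulting regret is optimal to first order.
Several questions remain.

Our validity results and the bounds of Theorem~\ref{thm:main} hold for all $N$ and $K$,
but the optimality results keep $K$ fixed.
What is the optimal regret when $K$ is comparable to $N$?

Theorem~\ref{thm:game} gives validity for all strategies
but efficiency only for two classes of them.
It would be interesting to find the best regret
for strategies that choose $x$ with an unknown and vanishing frequency.
Finally, we have not treated real-valued labels, another direction proposed in \cite{VW1}.

\appendix
\section{Relation to conformal prediction}

\subsection{Simple conformal e-prediction}

If $k$ of $m$ randomly ordered labels equal $y$,
the expected position of the first of them is $(m+1)/(k+1)$,
where the position is taken to be $m+1$ if $k=0$.
On a sample in which all $X_i$ equal $x$,
our experiment reads all $N$ labels in a random order.
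Hence $G=(\sum_zk_z+1)/(N+1)$.
This is the estimate given by ordinary conformal e-prediction \cite[Sect.~A.1]{VW1},
and it shows that Theorem~\ref{thm:main}(b) can hold with equality.
For $K=1$ we get $G=(k_z+1)/(m_z+1)$,
as in conditional conformal e-prediction \cite[Sect.~A.2]{VW1}.

\subsection{Weighted conformal e-prediction}

The expression $(N\hat p+w)/(N+1)$ in Theorem~\ref{thm:main}(c)
resembles weighted conformal prediction
with the estimated weights $n_z/m_z$, the largest of which is given to the test observation.
It is valid in its own right, although it does not always improve on $F$.
To define it for all samples, read $k_z/m_z$ as $1$ when $m_z=0$,
and let $w$ be the maximum of $n_z/m_z$ over the $z$ with $m_z\ge1$
(or $1$ if there are none).

\begin{proposition}
  In the IID setting, and under the $Y$-oblivious interpretation,
  \[
    \E\frac{(N+1)p}{N\hat p+w}\le1.
  \]
\end{proposition}

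\begin{proof}
  For $0\le t<1/w$, Bernoulli's inequality gives
  \[
    (1-wt)^{N\hat p/w}
    \le\prod_{z:m_z\ge1}(1-tn_z/m_z)^{k_z}\prod_{z:m_z=0}(1-t)^{n_z}.
  \]
  Given all $(X_i,Z_i)$, the $k_z$ are independent and binomial with parameters $(m_z,\theta_z)$.
  So the conditional expectation of the right-hand side is
  \[
    \prod_{z:m_z\ge1}(1-t\theta_zn_z/m_z)^{m_z}\prod_{z:m_z=0}(1-t)^{n_z}
    \le\prod_z(1-t\theta_z)^{n_z}.
  \]
  Integrating over $t\in[0,1/w)$, enlarging the range on the right to $[0,1]$,
  and taking expectations, we obtain
  \[
    \E\frac{1}{N\hat p+w}\le\int_0^1(1-tp)^N\dd t\le\frac{1}{(N+1)p}.
    \qedhere
  \]
\end{proof}

\section{Proofs}
\label{app:proofs}

\subsection{Finite-sample results}

Let $\xi=(\xi_{z,j})_{z\in\mathbf{Z},\,j\ge1}$ be an array of independent Bernoulli variables,
$\xi_{z,j}$ having mean $\theta_z$.
We may generate the data so that, at the $j$th occurrence of $(X_i,Z_i)=(x,z)$,
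the indicator of $Y_i=y$ is $\xi_{z,j}$,
with $\xi$ independent of the $Z_i$ and of all other randomness.
This is the standard stack model for bandits \cite[Sect.~4.6]{LS}.
In the IID and $Y$-oblivious settings,
$\xi$ is independent of the whole sequence $(X_i,Z_i)$, $i\in[N]$.

\begin{lemma}\label{lem:urn}
  Let $Z_1,\dots,Z_N$ be IID from $(\pi_z)$, with counts $n_z$.
  Let $m_z\in\{0,\dots,n_z\}$ be random,
  and suppose that $\xi$ is independent of the pair $((Z_i),(m_z))$.
  Compute $G$ from $n_z$, $m_z$, and $k_z:=\sum_{j\le m_z}\xi_{z,j}$.
  Then, for every integer $r\ge0$,
  \[
    1-(1-p)^{r+1}-r\,\P(\mm<r)\le\E\frac pG\le1.
  \]
\end{lemma}

\begin{proof}
  Permute $Z_1,\dots,Z_N$ uniformly at random
  and append infinitely many fresh draws from $(\pi_z)$.
  The resulting sequence $Z'$ is IID.
  Independently, for each $z$,
  permute the first $m_z$ entries of row $z$ of $\xi$ uniformly at random,
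  and call the new array $\xi'$.
  Conditionally on $(Z_i)$, $(m_z)$, $Z'$, and all the permutations,
  $\xi'$ has the distribution of $\xi$.
  Hence $\xi'$ is a copy of $\xi$ independent of $Z'$.

  In round $i=1,2,\dots$, read the first unread entry of row $Z'_i$ of $\xi'$.
  The entries read are IID Bernoulli with mean $p$.
  So the first round $T^\infty$ in which a $1$ is read is geometric with mean $1/p$.
  Until an urn is found empty, this process is the urn experiment,
  with the permutations as auxiliary randomness.
  Therefore $T\le T^\infty$, and $\E(1/G)=\E T\le1/p$.

  If $\mm\ge r$, no urn is found empty in the first $r$ rounds.
  Since $T\ge1$ always, it follows that $T\ge\min(T^\infty,r+1)-r1_{\{\mm<r\}}$.
  It remains to use $p\,\E\min(T^\infty,r+1)=1-(1-p)^{r+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
  Apply Lemma~\ref{lem:urn} with $r:=\lfloor\mu N/2\rfloor$.
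  The Chernoff bound gives $\P(\mm<r)\le Ke^{-\mu N/8}$,
  and $rK\le N$ because $\mu K\le1$.
\end{proof}

For the remaining parts we fix the sample and run the experiment in continuous time.
Give the tickets independent times uniform on $(0,1)$,
and draw them in the order of their times.
We use the convention that the $(n+1)$th smallest of $n$ times is $1$;
then the $j$th smallest has mean $j/(n+1)$ for all $j\in[n+1]$.
Order each urn of labels at random,
and let $I_z$ be the position of the first $y$ in urn $z$, with $I_z:=m_z+1$ if $k_z=0$.
Let $\tau_z$ be the $I_z$th smallest time among the tickets marked $z$.

The $\tau_z$ are independent,
and $\tau:=\min_z\tau_z$ is the $T$th smallest of all $N$ times.
Since the order of the tickets is independent of the sorted times,
\begin{equation}\label{eq:tau}
  \E^*\tau=\frac{1}{(N+1)G},
  \qquad
  \E^*\tau_z=\frac{m_z+1}{(k_z+1)(n_z+1)},
  \qquad
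  \sum_z\frac{1}{\E^*\tau_z}=(N+1)F.
\end{equation}
Conditioning on the number of tickets marked $z$ with times at most $t$
gives $\P^*(\tau_z>t)=S_z(t)$ for $0\le t<1$.
This proves \eqref{eq:integral}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
  For $K=1$ the claim follows from \eqref{eq:tau}, so let $K\ge2$.
  Fix $z$ and $t\in(0,1)$.
  Condition on $\tau_z>t$ and on exactly $j$ tickets marked $z$ having times at most $t$;
  necessarily $j\le m_z-k_z$.
  The other $n_z-j$ times are independent and uniform on $(t,1)$.
  The other $m_z-j$ labels are in a random order and include all $k_z$ copies of $y$.
  So the conditional mean of $\tau_z-t$ is
  \[
    (1-t)\frac{m_z-j+1}{(k_z+1)(n_z-j+1)}\le(1-t)\,\E^*\tau_z,
  \]
  where we used $m_z\le n_z$.
  Thus $\E^*(\tau_z-t)^+\le(1-t)\,\P^*(\tau_z>t)\,\E^*\tau_z$,
  and this is trivially true for $t=1$ as well.
  Substitute for $t$ the variable $\min_{z'\ne z}\tau_{z'}$,
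  which is independent of $\tau_z$, and average:
  \[
    \E^*\tau_z-\E^*\tau
    \le\E^*\bigl((1-\tau)1_{\{\tau_z>\tau\}}\bigr)\,\E^*\tau_z.
  \]
  Divide by $\E^*\tau_z$ and sum over $z$.
  At most $K-1$ of the indicators are nonzero, and so, by \eqref{eq:tau},
  \[
    K-\frac FG\le(K-1)\left(1-\frac{1}{(N+1)G}\right).
  \]
  Multiplying by $G$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
  Put $s:=N\hat p$.
  Suppose that $j<N$ rounds have passed without stopping,
  $j_z$ of them with tickets marked $z$.
  The next round produces $y$ with probability
  \[
    \sum_{z:k_z\ge1}\frac{n_z-j_z}{N-j}\cdot\frac{k_z}{m_z-j_z}\ge\frac{s}{N-j}.
  \]
  Hence $(N-j)\P^*(T=j+1)\ge s\,\P^*(T>j)$.
  This also holds for $j=N$, as $T>N$ is possible only when $s=0$.
  Summing over $j=0,\dots,N$ gives $N+1-\E^*T\ge s\,\E^*T$,
  which is the lower bound on $G$.

  For the upper bound, let $A_z$ be the $(m_z+1)$th smallest time among the tickets marked $z$.
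  It has the beta distribution with parameters $(m_z+1,n_z-m_z)$, or equals $1$ if $m_z=n_z$.
  In both cases $\E^*(1/A_z)=n_z/m_z$.
  Let $v\ge w$ and $0\le t<1/v$.
  If $k_z\ge1$, then, given $A_z$, the time $\tau_z$ is distributed as
  the minimum of $k_z$ independent variables uniform on $(0,A_z)$.
  By Jensen's and Bernoulli's inequalities,
  \begin{equation}\label{eq:S}
    S_z(t)=\E^*\bigl((1-t/A_z)^+\bigr)^{k_z}
    \ge(1-tn_z/m_z)^{k_z}
    \ge(1-vt)^{n_zk_z/(m_zv)}.
  \end{equation}
  If all $k_z$ are positive, take $v:=w$ to get
  $\E^*\tau\ge\int_0^{1/w}(1-wt)^{s/w}\dd t=1/(s+w)$.

  In general, take $v:=ewK^{1/(\mm+1)}$.
  If $k_z=0$, then $\tau_z=A_z$, and
  \[
    1-S_z(t)\le\binom{n_z}{m_z+1}t^{m_z+1}\le(ewt)^{m_z+1}
    \le\frac{(vt)^{\mm+1}}{K}\le\frac{vt}{K}.
  \]
  The product of $S_z(t)$ over such $z$ is therefore at least $1-vt$.
  Together with \eqref{eq:S}, this gives
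  $\E^*\tau\ge\int_0^{1/v}(1-vt)^{s/v+1}\dd t=1/(s+2v)$.
  Now use \eqref{eq:tau} and $2e<6$.
\end{proof}

\subsection{Asymptotic results}

We write $\zeta_N=\OO(b_N)$ if $(\E|\zeta_N|^q)^{1/q}=O(b_N)$ for every $q\ge1$.
An event is \emph{negligible} if its probability is $O(N^{-q})$ for every $q$.
Such events can be ignored when the variables involved are bounded by a power of $N$.

Suppose that $H$ and $1/H$ are bounded by a power of $N$
and that $\Delta:=H/p-1=\OO(N^{-1/2})$.
Then $\{|\Delta|>1/2\}$ is negligible, and Taylor's formula gives
\begin{equation}\label{eq:taylor}
  \begin{aligned}
    R(H)&=\E\Delta-\tfrac12\E\Delta^2+O(N^{-3/2}),\\
    \E(p/H)&=1-\E\Delta+\E\Delta^2+O(N^{-3/2}).
  \end{aligned}
\end{equation}
Adding these,
\begin{equation}\label{eq:regret}
  R(H)=\tfrac12\E\Delta^2+\bigl(1-\E(p/H)\bigr)+O(N^{-3/2}).
\end{equation}

The function $p(\cdot)$ is smooth near any positive $P$.
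Its derivative $\phi$, defined in Sect.~\ref{sec:general}, satisfies $\E\phi=0$ and
\begin{equation}\label{eq:smooth}
  p(P')=p+\sum_\omega\phi(\omega)P'(\omega)+O(\|P'-P\|^2).
\end{equation}
For the back-door formula, differentiation gives
\[
  \phi(x',y',z)=\frac{1_{\{x'=x\}}}{\rho_z}\bigl(1_{\{y'=y\}}-\theta_z\bigr)+\theta_z-p,
  \qquad
  \E\phi^2=\sum_z\pi_z\theta_zd_z-p^2=p^2V.
\]
Let $\hat P$ be the empirical distribution and $\bar\phi$ the sample mean of $\phi$.
Then $\|\hat P-P\|=\OO(N^{-1/2})$ by Hoeffding's inequality,
and $\E\bar\phi^2=p^2V/N$.

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
  For \eqref{eq:lower} we use the standard change of measure
  that bounds the power of an e-variable by a Kullback--Leibler divergence \cite{RW}.
  For large $N$, $P':=(1+\phi/(Np))P$ is a positive distribution,
  and $p':=p(P')=p(1+V/N+O(N^{-2}))$ by \eqref{eq:smooth}.
  Denote the observations by $\omega_i$.
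  Validity under $P'$ and Jensen's inequality under $P$ give
  \begin{align*}
    0&\ge\ln\E\left(\frac{p'}{H}\prod_{i=1}^N\Bigl(1+\frac{\phi(\omega_i)}{Np}\Bigr)\right)
    \ge\ln\frac{p'}{p}-R(H)+N\,\E\ln\Bigl(1+\frac{\phi}{Np}\Bigr)\\
    &=\frac VN-R(H)-\frac{V}{2N}+O(N^{-2}).
  \end{align*}
  The remainder does not depend on $H$, which proves \eqref{eq:lower}.

  In the rest of this proof set $\hat p:=p$ on the negligible event $\{\mm=0\}$.
  By \eqref{eq:smooth}, $\hat p=p+\bar\phi+\OO(1/N)$.
  Outside a negligible event $w$ is bounded,
  so Theorem~\ref{thm:main}(c) gives $G=\hat p+\OO(1/N)$.
  Thus $\E\Delta^2=V/N+O(N^{-3/2})$ for $H=G$.
  Now \eqref{eq:RG} follows from \eqref{eq:regret} and Theorem~\ref{thm:main}(a).

  Outside a negligible event all $m_z$ are of order $N$,
  and expanding each factor of $F^{(c)}$ gives
  \[
    F^{(c)}=\hat p+\frac cN\sum_z
    \left(\Bigl(1-\frac{n_z}{N}\Bigr)\frac{k_z}{m_z}
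    +\frac{n_z}{m_z}\Bigl(1-\frac{k_z}{m_z}\Bigr)\right)+O(N^{-2}).
  \]
  Hence $F^{(c)}=\hat p+cpU/N+\OO(N^{-3/2})$.
  On $\{\mm\ge1\}$, the conditional mean of $\hat p$ given all $(X_i,Z_i)$
  is $\sum_zn_z\theta_z/N$, and so $\E\hat p=p+O(N^{-2})$.
  For $H=F^{(c)}$ we therefore have $\E\Delta=cU/N+O(N^{-3/2})$
  and $\E\Delta^2=V/N+O(N^{-3/2})$.
  Substituting in \eqref{eq:taylor} gives \eqref{eq:RF} and \eqref{eq:c}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
  Let $y$ range over the support of $Q$.
  We may assume $E^N_y>0$, since otherwise the shortfall is infinite.
  Under $P'$, put $u_y:=\ln p_y(P')-\ln(Q_y/E^N_y)$;
  this is the error of $\ln(Q_y/E^N_y)$ as an estimator of $\ln p_y(P')$.
  The definition of an e-predictor implies $\E\sum_yQ_y(e^{u_y}-1)\le0$, whence
  \[
    \Lambda_{P'}(E^N)\ge\E\sum_yQ_y(e^{u_y}-1-u_y).
  \]
  Fix $\delta\in(0,1)$ and $C>0$, and let $\ell(u):=\min(\frac12\sum_yQ_yu_y^2,C)$.
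  The function $e^t-1-t$ is equivalent to $t^2/2$ at $0$
  and is bounded away from zero outside each neighbourhood of $0$.
  So, for large $N$ and all vectors $u$,
  \[
    N\sum_yQ_y(e^{u_y}-1-u_y)\ge(1-\delta)\,\ell(\sqrt Nu).
  \]
  The loss $\ell$ is bowl-shaped,
  and the multinomial model is smooth with nonsingular information at $P$.
  The local asymptotic minimax theorem \cite[Theorem~8.11]{vdV} therefore says that,
  for any sequence of estimators,
  \[
    \liminf_N\sup_{P'\in\mathcal{P}}\E_{P'}\,\ell(\sqrt Nu)\ge\E\,\ell(W),
  \]
  where $W$ is a centred Gaussian vector with the covariance matrix of $(\phi_y/p_y)$ under $P$.
  As $\E W_y^2=V_y(P)$, it remains to let $C\to\infty$ and $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
  The statement about $G$ is a special case of Lemma~\ref{lem:urn}.
  For $\tilde G$, use the stack model for the steps after $L$.
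  Let $\mathcal{F}$ be the $\sigma$-algebra
  generated by the first $L$ observations and $Z_{L+1},\dots,Z_N$.
  Whatever the strategy, $\xi$ is independent of $\mathcal{F}$,
  and the quotas are $\mathcal{F}$-measurable.
  Let $G^\circ$ be the estimate computed from $n'_z$, $m'_z$,
  and the entries $\xi_{z,1},\dots,\xi_{z,m'_z}$, whether observed or not.
  Lemma~\ref{lem:urn}, with $N-L$ in place of $N$, gives $\E(p/G^\circ)\le1$.
  The urns for $\tilde G$ are obtained by replacing the unobserved entries by $1$,
  which cannot increase $T$.
  Hence $\tilde G\ge G^\circ$, with equality if all quotas are met.
  This proves validity.

  Now consider cases (i) and (ii) with $N$ large.
  Let $B\in\mathcal{F}$ be the event that, for all $z$,
  \[
    \tfrac12N^{-1/4}\le\rho_z-\epsilon_z\le2N^{-1/4}
    \quad\text{and}\quad
    \left|\frac{n'_z}{N-L}-\pi_z\right|\le N^{-1/4}.
  \]
  Its complement is negligible by Hoeffding's inequality;
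  in case (i) we use the fact that $L(N^{-1/4})^2$ is of order $N^{1/6}$.
  In both cases
  \[
    \sum_{i>L}1_{\{Z_i=z\}}\bigl(1_{\{X_i=x\}}-\rho_z\bigr)
  \]
  is the final value of a submartingale starting from $0$ with increments bounded by~$1$.
  By Azuma's inequality it is at least $-N^{2/3}$ outside a negligible event.
  On $B$, the margin $(\rho_z-\epsilon_z)n'_z$ is of order $N^{3/4}$.
  So all quotas are met outside a negligible event,
  and it suffices to find the regret of $G^\circ$.

  On $B$ we have $m'_z=(1+o(1))N\pi_z\rho_z$ uniformly.
  Lemma~\ref{lem:urn} with $r:=\lfloor\sqrt N\rfloor$
  thus gives $1-\E(p/G^\circ)=O(N^{-2})$.
  Let $\bar\xi_z$ be the mean of $\xi_{z,1},\dots,\xi_{z,m'_z}$.
  By Theorem~\ref{thm:main}(c), on $B$,
  \[
    G^\circ-p
    =\sum_z\frac{n'_z}{N-L}(\bar\xi_z-\theta_z)
    +\sum_z\Bigl(\frac{n'_z}{N-L}-\pi_z\Bigr)\theta_z+O(1/N).
  \]
  Both sums, restricted to $B$, are $\OO(N^{-1/2})$.
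  Given $\mathcal{F}$, the first has mean zero
  and variance $(1+o(1))N^{-1}\sum_z\pi_z\theta_z(1-\theta_z)/\rho_z$.
  The second is $\mathcal{F}$-measurable
  and has mean square $(\sum_z\pi_z\theta_z^2-p^2)/(N-L)$.
  Therefore $\E(G^\circ-p)^2=(p^2V+o(1))/N$, and \eqref{eq:regret} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
  The proof of \eqref{eq:lower} used only \eqref{eq:smooth}, so it applies here.

  Bringing the $f_{y'}$ to a common denominator,
  write $p_y=a_y/a$, where $a:=\sum_{y'}a_{y'}$
  and the $a_{y'}$ are nonzero polynomials in $P$ with nonnegative coefficients.
  Multiplying monomials by powers of $\sum_\omega P(\omega)=1$,
  make all of them homogeneous of the same degree $D\ge1$.
  After a common rescaling,
  \[
    a_{y'}(P)=\sum_{\omega_1,\dots,\omega_D}
    h_{y'}(\omega_1,\dots,\omega_D)P(\omega_1)\cdots P(\omega_D),
    \qquad h_{y'}\ge0,\quad\sum_{y'}h_{y'}\le1.
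  \]

  We now use rejection sampling, as in the Bernoulli race of \cite{DHKN}
  (for other samplers of identifiable effects, see \cite{RJK}).
  Shuffle the sample and cut $b:=\lfloor N/D\rfloor$ disjoint blocks of length $D$ from it.
  Independently for each block, output $y'$ with probability $h_{y'}(\text{block})$,
  and output nothing with the remaining probability.
  Let $M$ be the number of outputs and $J$ the number of outputs equal to $y$.
  Define $H\in[1/(N+1),1]$ by
  \[
    \frac1H:=\E^*\frac{M+1}{J+1}.
  \]
  Unconditionally the blocks are IID.
  So $M$ is binomial with parameters $(b,a)$,
  and, given $M$, the count $J$ is binomial with parameters $(M,p)$.
  It follows that
  \[
    \E\frac pH=1-\E(1-p)^{M+1}=1-(1-p)(1-a_y)^b.
  \]
  This gives validity and an exponentially small slack.

  Since $M/b=a+\OO(N^{-1/2})$ and $J/b=a_y+\OO(N^{-1/2})$, Taylor's formula yields
  \[
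    p\,\frac{M+1}{J+1}=1+\frac{M}{ba}-\frac{J}{ba_y}+\OO(1/N).
  \]
  Apply $\E^*$, which does not increase the absolute moments of the remainder.
  Drawing $D$ observations with and without replacement
  gives distributions within $O(1/N)$ of each other in total variation.
  Hence $\E^*M/b=a(\hat P)+O(1/N)$ and $\E^*J/b=a_y(\hat P)+O(1/N)$, and
  \[
    \frac pH=1+\frac{a(\hat P)}{a(P)}-\frac{a_y(\hat P)}{a_y(P)}+\OO(1/N)
    =1-\frac{\bar\phi}{p}+\OO(1/N),
  \]
  the last step by differentiating $\ln p=\ln a_y-\ln a$.
  As $p/H\ge p$, we can invert this to get $\Delta=\bar\phi/p+\OO(1/N)$.
  Thus $\E\Delta^2=V/N+O(N^{-3/2})$, and \eqref{eq:regret} applies.
\end{proof}

\end{document}
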